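\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ddb}{\mathrm{i}\partial\bar\partial}
\newcommand{\dd}[1]{\mathrm{i}\partial #1\wedge\bar\partial #1}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Spectral gaps of complex complete intersections\\ and Markov chain Monte Carlo with a single projection}
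\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds on the Laplace eigenvalues of smooth complex projective complete intersections of dimension $m\ge1$ and arbitrary codimension $k$. The inverse spectral gap is $O(k\log(N\mu_*)/m)$, where $\mu_*$ is the condition number of the equations and $N$ is the number of monomials of the largest degree, although the volume may be exponential in $k$. For Kostlan random equations of a common degree in fixed dimension, each eigenvalue converges to an explicit limit as the degree grows. On the corresponding level sets in the unit sphere, we deduce that the random walk Metropolis algorithm with one projection per proposal samples the uniform law in a number of iterations polynomial in the dimension, the degree and $\mu_*$. The proofs rest on a Lipschitz estimate for inverse eigenvalues as functions of K\"ahler potentials.
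\end{abstract}

\section{Introduction}
\label{sec-intro}

Many sampling problems in statistical physics and in statistics are posed on a level set $\Sigma=\{x\in\R^d\mid\xi(x)=0\}$, sometimes with a very large number of constraints~\cite{XH}. The Markov chain Monte Carlo (MCMC) methods of~\cite{ZHG,LRS} make a tangential move, return to $\Sigma$ by Newton's method, and apply a reversibility check and a Metropolis test. Leli\`evre, Stoltz and Zhang~\cite{LSZ} showed how to use several solutions of the projection equation without creating a bias. In their experiments with polynomial constraints, the additional solutions produce long jumps and remove much of the metastability. Related ways to obtain global moves are random slicing~\cite{BM} and tubular relaxation~\cite{WH}.

The B\'ezout number of the projection equation is in general exponential in the number of constraints, so all projections can be computed only in small codimension. This leads to the following question: on which algebraic manifolds of large codimension does a chain that follows a single projection reach all the sheets quickly? Connectedness and good conditioning are not enough (see Section~\ref{ex-real}). Available convergence rates typically assume positive curvature~\cite{MS} or a functional inequality on $\Sigma$~\cite{JMT}. The difficulty is to obtain such an inequality from the equations.

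We do this for all transversal systems of complex homogeneous equations with a zero set of positive dimension. Given homogeneous polynomials $f_1,\dots,f_k$ on $\C^{n+1}=\R^{2n+2}$, of degrees $D_1,\dots,D_k\ge1$, we consider
\begin{equation}
\Sigma=\{x\in\C^{n+1}\mid |x|=1,\ f_1(x)=\dots=f_k(x)=0\}
\label{def-sigma}
\end{equation}
and its image $X$ in the complex projective space $\PP^n$. The manifold $X$ has complex dimension $m=n-k$, and it covers $\PP^m$ with $D_1\cdots D_k$ sheets. Its Ricci curvature is negative on average as soon as $\sum_iD_i>n+1$. Our main result (Theorem~\ref{thm-main}) is that its Laplace eigenvalues nevertheless satisfy
\[
\frac{m}{\lambda_j(X)}\le\frac{n}{\lambda_j(\PP^n)}+80\log(N\mu_*)\sum_{i=1}^k\frac1{D_i},\qquad j\ge1,
\]
with $N$ and $\mu_*$ defined below. Each constraint thus has an additive cost, which is logarithmic in the condition number. This is a quantitative form of the classical theorem that complete intersections of positive dimension are connected. It has three consequences.
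\begin{itemize}
\item After a Gaussian perturbation of size $\sigma$ of arbitrary normalized equations, the inverse gap is, with high probability, polynomial in $n$, the degrees and $\log(1/\sigma)$ (Corollary~\ref{cor-random}).
\item For Kostlan equations of common degree $D\to\infty$, with $n$ fixed, $\lambda_j(X)$ converges to $\frac mn\lambda_j(\PP^n)$ (Corollary~\ref{cor-random}).
\item For the uniform law, the single projection algorithm mixes in a number of iterations polynomial in $n$, the degrees and $\mu_*$, in every codimension. When $k=O(m)$, an averaged condition number and a well conditioned starting point suffice (Theorem~\ref{thm-mcmc} and Corollary~\ref{cor-mcmc}).
\end{itemize}
For the real zeros of real equations we obtain only a weaker statement, on a diffusion in their complexification (Corollary~\ref{cor-real}).

Upper bounds on $\lambda_1$ for algebraic submanifolds go back to~\cite{BLY}. The closest lower bounds known to us are due to Ancona and Gayet. For random complex hypersurfaces they obtain a gap which is exponentially small in a power of the degree~\cite{AG1}, and for random curves an inverse power of the degree~\cite{AG2}. Inverse logarithmic eigenvalues in a fixed degenerating family of curves are studied in~\cite{DY}. Sobolev inequalities and Green's function bounds for K\"ahler metrics without curvature assumptions are proved in~\cite{GPSS,GT}, with constants that depend on the dimension and on the integrability of the volume density. Random homotopies~\cite{BP,BC} give another way to reach one solution among exponentially many. They deform the equations, and do not describe the dynamics on a fixed manifold.

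Our key estimate (Theorem~\ref{thm-lip}) starts from the first variation of an eigenvalue in a K\"ahler class, which was computed for a single metric by Apostolov, Jakobson and Kokarev~\cite{AJK}. We extend the formula to products of different K\"ahler forms and bound it by the oscillation of the potential. Alexandrov's inequality enters pointwise, in place of a curvature bound, as in the approach of Shenfeld and van Handel to mixed volumes~\cite{SvH}. We then apply the estimate, one equation at a time, to averaged zero currents of the kind used by Shiffman and Zelditch~\cite{SZ}.

\paragraph{Outline of the work.} Section~\ref{sec-results} contains the statements and the algorithm. Section~\ref{sec-examples} gives two examples which show the role of the hypotheses. All proofs are in Section~\ref{sec-proofs}.

\paragraph{Notation and assumptions used throughout this work.}
We write $\osc\varphi=\sup\varphi-\inf\varphi$, and $s_{\min}$ for the smallest singular value. On a compact connected Riemannian manifold, $0=\lambda_0<\lambda_1\le\dots$ are the eigenvalues of $-\Delta$, counted with multiplicity, and $\vol$ is the Riemannian measure. To a K\"ahler form $\alpha=\ii\sum\alpha_{ab}\,dz_a\wedge d\bar z_b$ we associate the metric $\sum\alpha_{ab}\,dz_a\,d\bar z_b$. In complex dimension $q$, real functions $u$ then satisfy
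\begin{equation}
\dd{u}\wedge\alpha^{q-1}=\frac{|\nabla u|^2}{4q}\,\alpha^q .
\label{eq-grad}
\end{equation}
The space $\PP^n$ and its submanifolds carry the form $\omega=\ddb\log|x|^2$. With this choice the map from the unit sphere to $\PP^n$ is a Riemannian submersion, $\int\omega^n=(2\pi)^n$, and $\lambda_1(\PP^n)=4(n+1)$.

The norm $\|g\|$ of a homogeneous polynomial is its Weyl norm, that is, the Hilbert--Schmidt norm of the associated symmetric tensor. It is unitarily invariant, and $g\mapsto g(x)$ has norm one when $|x|=1$. We set
\[
m=n-k,\quad p=2m+1,\quad D=\max_iD_i,\quad B=\prod_iD_i,\quad N=\binom{n+D}{D},\quad \Lambda=3\sqrt k\,D^2 .
\]
Note that $nD+1\le N\le(n+1)^D$.

\begin{assumption}
\label{ass-f}
We have $1\le k\le n-1$ and $\|f_i\|=1$ for all $i$. The complex Jacobian matrix $f'(x)$ has rank $k$ at every $x\in\Sigma$.
\end{assumption}

Under this assumption $X$ is a connected complex manifold of degree $B$. Hence $\Sigma$ is a connected real manifold of dimension $p$ and volume $2\pi^{m+1}B/m!$. We denote by $\nu$ its normalized volume, by $T_x$ and $N_x$ its tangent and normal spaces, and by $P_x$ and $Q_x$ the orthogonal projectors onto them. It is the zero set of $\xi=\big(\frac12(|x|^2-1),\operatorname{Re}f,\operatorname{Im}f\big)$. The local, maximal and averaged condition numbers are
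\begin{equation}
\mu(x)=\frac1{s_{\min}(\xi'(x))},\qquad \mu_*=\max_\Sigma\mu,\qquad \kappa=\Big(\int_\Sigma\mu^p\,d\nu\Big)^{1/p}.
\end{equation}

\begin{remark}
Euler's identity gives $f'(x)x=0$ on $\Sigma$. Therefore $\mu(x)=\max\{1,1/s_{\min}(f'(x))\}$, and $\mu$ is constant on the circles $\{e^{\ii t}x\}$.
\end{remark}

\section{Spectral gap and Markov chain Monte Carlo on $\Sigma$}
\label{sec-results}

We state the geometric results in Section~\ref{sec-spec}, apply them to MCMC in Section~\ref{sec-mcmc}, and discuss real equations in Section~\ref{sec-real}.

\subsection{Eigenvalues of $X$}
\label{sec-spec}

\subsubsection{The main estimate}

Define
\begin{equation}
\cL=\log(N\mu_*)\sum_{i=1}^k\frac1{D_i},\qquad C_\Sigma=1+\frac{80\cL}{m}.
\end{equation}

\begin{theorem}
\label{thm-main}
Under Assumption~\ref{ass-f}, the following properties hold.
\begin{enumerate}
\item For every $j\ge1$,
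\begin{equation}
\frac{m}{\lambda_j(X)}\le\frac{n}{\lambda_j(\PP^n)}+80\cL .
\label{eq-main}
\end{equation}
\item Every Lipschitz function $u$ on $\Sigma$ satisfies $\Var_\nu(u)\le C_\Sigma\int_\Sigma|\nabla u|^2\,d\nu$.
\item There is a constant $C$, depending only on $n$ and $j$, such that $|\lambda_j(X)-\frac mn\lambda_j(\PP^n)|\le C\cL$ whenever $\cL\le1/C$.
\end{enumerate}
\end{theorem}

The third item shows that the first term on the right of~\eqref{eq-main} is exact. The logarithm of $\mu_*$ in the second term is necessary (see Section~\ref{ex-conic}).

\subsubsection{Random equations}

Since only $\log\mu_*$ appears, an exponential bound on $\mu_*$ is enough. Let $\bar f_1,\dots,\bar f_k$ be arbitrary homogeneous polynomials of degrees $D_i$, with $\|\bar f_i\|\le1$ and $1\le k\le n-1$. For $0<\sigma\le1$, set
\begin{equation}
F_i=\bar f_i+\sigma G_i,\qquad f_i=F_i/\|F_i\|,
\label{eq-smoothed}
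\end{equation}
where the $G_i$ are independent standard complex Gaussian polynomials for the Weyl norm. The case $\bar f=0$, $\sigma=1$ is the Kostlan ensemble. The next estimate is of a type familiar from the smoothed analysis of condition numbers~\cite{BC}.

\begin{proposition}
\label{prop-cond}
\begin{enumerate}
\item Under Assumption~\ref{ass-f}, $\mu_*\le(4\Lambda\kappa)^{2n}$.
\item In the model~\eqref{eq-smoothed}, Assumption~\ref{ass-f} holds almost surely. For every $\gamma\in(0,1)$, we have $\kappa\le7N^2/(\sigma\gamma)$ with probability at least $1-\gamma$.
\end{enumerate}
\end{proposition}

\begin{corollary}
\label{cor-random}
\begin{enumerate}
\item In the model~\eqref{eq-smoothed}, with probability at least $1-\gamma$,
\[
\lambda_1(X)\ge\frac{m}{1600\,nk\log\big(N/(\sigma\gamma)\big)} .
\]
\item Fix $n$, $k$ and $j$, and consider the Kostlan ensemble with $D_1=\dots=D_k=D$. There is a constant $C$ such that, for all large $D$ and with probability at least $1-D^{-2}$,
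\[
\Big|\lambda_j(X)-\frac mn\lambda_j(\PP^n)\Big|\le C\,\frac{\log D}{D}.
\]
\end{enumerate}
\end{corollary}

For instance, the spectral gap of a Kostlan plane curve tends to $6$ in probability.

\subsubsection{Dependence of eigenvalues on K\"ahler potentials}

Let $Y$ be a compact connected complex manifold of dimension $q\ge1$, with K\"ahler forms $\alpha_0,\dots,\alpha_{q-1}$. Put $R=\alpha_1\wedge\dots\wedge\alpha_{q-1}$ and, for real functions $u$,
\[
\cM(u)=\int_Yu^2\,\alpha_0\wedge R,\qquad \cE(u)=\int_Y\dd{u}\wedge R .
\]
Since $R$ is closed, the eigenvalue problem for $\cE$ relative to $\cM$ is the elliptic equation
\begin{equation}
\ddb u\wedge R=-\ell\,u\,\alpha_0\wedge R .
\label{eq-eigen}
\end{equation}
Its eigenvalues are $0=\ell_0<\ell_1\le\dots$. For $j\ge1$ we write $\theta_j(\alpha_0;\alpha_1,\dots,\alpha_{q-1})=1/\ell_j$. This quantity is symmetric in the last $q-1$ arguments. When all the forms are equal, it is $4q/\lambda_j$ by~\eqref{eq-grad}.

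\begin{theorem}
\label{thm-lip}
Let $1\le r\le q$ and suppose that $\alpha_0=\dots=\alpha_{r-1}=\alpha$. Let $\varphi$ be a smooth real function such that $\alpha+\ddb\varphi$ is a K\"ahler form. Replacing these $r$ arguments by $\alpha+\ddb\varphi$ changes each $\theta_j$ by at most $2r\osc\varphi$. In particular, for $r=q$,
\begin{equation}
\Big|\frac1{\lambda_j(Y,\alpha+\ddb\varphi)}-\frac1{\lambda_j(Y,\alpha)}\Big|\le\frac12\osc\varphi,\qquad j\ge1 .
\label{eq-lip}
\end{equation}
\end{theorem}

No derivative of $\varphi$ appears in the bound. This allows us to use forms which are concentrated near a hypersurface.

\subsection{Single projection random walk Metropolis algorithm on $\Sigma$}
\label{sec-mcmc}

\subsubsection{Presentation of the algorithm}

The target is the probability measure $\nu_V\propto e^{-\beta V}\nu$, where $\beta>0$ and $V$ is bounded and measurable. We put $H=e^{\beta\osc V}$. The solver is a measurable map which, given $x\in\Sigma$ and $v\in T_x$, either fails or returns one point $\Psi_x(v)\in\Sigma\cap(x+v+N_x)$. As in~\cite{LSZ}, its output is treated as exact. We only require it to find nearby solutions.

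\begin{assumption}
\label{ass-solver}
If $y\in\Sigma\cap(x+v+N_x)$ and $|y-x|\le1/(4\Lambda\mu(x))$, then $\Psi_x(v)=y$.
\end{assumption}

Newton's method started at $x+v$ converges quadratically to any such $y$ (see Lemma~\ref{lem-local}). The following algorithm is the lazy version of the method of~\cite{ZHG}. It is also the case of Algorithm~1 of~\cite{LSZ} with no drift and at most one projection.

\begin{algo}
\label{algo}
Fix a step size $h>0$. From $x=x^{(t)}$, obtain $x^{(t+1)}$ as follows.
\begin{enumerate}
\item With probability $1/2$, stay at $x$.
\item Otherwise, draw a centered Gaussian $v\in T_x$ with covariance $h^2P_x$, and compute $y=\Psi_x(v)$. Stay at $x$ if the solver fails.
\item Set $v'=P_y(x-y)$. Stay at $x$ unless $\Psi_y(v')=x$.
\item Move to $y$ with probability $\min\{1,\exp[-\beta(V(y)-V(x))-(|v'|^2-|v|^2)/(2h^2)]\}$, and otherwise stay at $x$.
\end{enumerate}
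\end{algo}

\paragraph{Initialization.} To start from a given point $x_0\in\Sigma$, perform Step~2 at $x_0$ with step size $h_0=1/(64p\Lambda\mu(x_0))$ until the solver succeeds, and take its output as $x^{(0)}$. Each attempt succeeds with probability at least $3/4$.

\subsubsection{Convergence of the algorithm}

\begin{theorem}
\label{thm-mcmc}
Suppose that Assumptions~\ref{ass-f} and~\ref{ass-solver} hold. Let $K\ge1$ and $h\le1/(64p\Lambda K)$. Algorithm~\ref{algo} is reversible with respect to $\nu_V$. If the law of $x^{(0)}$ has density at most $M$ with respect to $\nu_V$, then
\begin{equation}
\chi^2\big(\mathrm{Law}(x^{(t)})\,\big|\,\nu_V\big)\le M\exp\Big(-\frac{h^2t}{c_0\,pHC_\Sigma}\Big)+c_0HC_\Sigma\Lambda^2K^2M^2\,\nu(\mu>K),
\label{eq-chi}
\end{equation}
where $c_0\ge1$ is an absolute constant. For $K=\mu_*$, the spectral gap of the chain is at least $h^2/(c_0\,pHC_\Sigma)$.
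\end{theorem}

\begin{corollary}
\label{cor-mcmc}
Suppose that Assumptions~\ref{ass-f} and~\ref{ass-solver} hold, initialize the chain from any $x_0\in\Sigma$, and let $\delta\in(0,1/2)$. For a suitable $h$, the law of $x^{(t)}$ is within $\delta$ of $\nu_V$ in total variation for all $t\ge t_0$, where $t_0$ can be taken to be a universal polynomial in either of the following lists:
\begin{enumerate}
\item $n$, $D$, $H$, $\mu_*$ and $\log(1/\delta)$;
\item $n$, $D$, $H$, $\kappa$, $\mu(x_0)$, $B^{1/m}$ and $1/\delta$.
\end{enumerate}
\end{corollary}

We have $B^{1/m}\le D^{k/m}$, and at least $7/8$ of the points of $\Sigma$ satisfy $\mu(x_0)\le2\kappa$. By Proposition~\ref{prop-cond}, the second bound is therefore polynomial in $N$, $1/\sigma$, $1/\gamma$, $H$ and $1/\delta$ in the model~\eqref{eq-smoothed}, for such starting points and $k=O(m)$, with probability at least $1-\gamma$.

\begin{remark}
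Conditioning enters these bounds polynomially, and not logarithmically as in Theorem~\ref{thm-main}, because the step size has to resolve the geometry. The potential is treated as a bounded perturbation, so nothing is claimed about barriers created by $V$.
\end{remark}

\subsection{Real equations}
\label{sec-real}

If $f$ has real coefficients, the real locus $X_\R=X\cap\R\PP^n$ may have many components. They communicate through $X$. For $s\in[0,1]$, consider random hyperplanes $\{(a+\ii sb)^Tx=0\}$, where $a$ and $b$ are independent standard Gaussian vectors in $\R^{n+1}$. Let $\nu^s$ be the law of a point chosen uniformly among the $B$ intersection points of $X$ with $m$ independent such hyperplanes. For $|x|=1$, set $\varphi^s(x)=\E\log|(a+\ii sb)^Tx|^2$.

\begin{corollary}
\label{cor-real}
Suppose that Assumption~\ref{ass-f} holds and that $f$ is real. For $0<s\le1$, the form $\omega^s=\omega+\ddb\varphi^s$ is K\"ahler, its normalized volume on $X$ is $\nu^s$, and
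\[
1/\lambda_1(X,\omega^s)\le C_\Sigma+3/2 .
\]
As $s\to0$, $\nu^s$ converges weakly to $\nu^0$. The restriction of $\nu^0$ to $X_\R$ is the volume measure of $X_\R$ divided by $B\vol(\R\PP^m)$.
\end{corollary}

The relaxation time of the Brownian motion of $\omega^s$ is thus bounded uniformly in $s$, and its limiting equilibrium gives all real components their correct relative weights. The total mass $\nu^0(X_\R)$ can be very small, so this is not a polynomial time sampler for real manifolds.

\section{Examples}
\label{sec-examples}

\subsection{A conic with a thin neck}
\label{ex-conic}

Let $X=\{x_1x_2=\epsilon x_0^2\}\subset\PP^2$ with $\epsilon\downarrow0$. Then $\mu_*$ is of order $\epsilon^{-1/2}$. The curve has area $2\pi$ and is conformally parametrized by $z\mapsto[z:\sqrt\epsilon\,z^2:\sqrt\epsilon]$. Put $a=\frac14\log(1/\epsilon)$, and let $u$ be $a^{-1}\log|z|$ truncated to $[-1,1]$. This function has mean zero by the symmetry $z\mapsto1/z$, its Dirichlet integral is $4\pi/a$, and $u^2=1$ outside a set of area $o(1)$. Hence $\lambda_1(X)\le(2+o(1))/a$. Together with Theorem~\ref{thm-main}, this shows that $1/\lambda_1(X)$ is exactly of order $\log\mu_*$.

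\subsection{A well conditioned real curve with an exponentially small gap}
\label{ex-real}

In $\C^{k+1}$, consider the $2k+1$ real quadratic constraints
\[
z_{i+1}-z_i^2=0\quad(1\le i\le k),\qquad \tfrac12(|z_{k+1}|^2-1)=0 .
\]
They define the connected closed curve $t\mapsto(e^{\ii t},e^{2\ii t},\dots,e^{2^k\ii t})$. Its length exceeds $2\pi2^k$, so its spectral gap is at most $4^{-k}$. In the variables $w_i=dz_i/z_i$, the linearized equations read $z_{i+1}(w_{i+1}-2w_i)=a_i$ and $\operatorname{Re}w_{k+1}=b$. Solving backwards from $w_{k+1}=b$ gives $|w|\le|a|+2|b|/\sqrt3\le2|(a,b)|$. The condition number is therefore at most $2$. The analogue of Theorem~\ref{thm-main} thus fails for general real polynomial constraints.

\section{Proofs of the results presented in Section~\ref{sec-results}}
\label{sec-proofs}

We begin with some elementary facts. Let $\mathcal B$ be the ball of radius $1+1/D$ centered at the origin. A homogeneous polynomial of norm at most one and degree at most $D$ has $l$-th derivative bounded by $eD^l$ on $\mathcal B$. Consequently $\xi'$ is $\Lambda$-Lipschitz on $\mathcal B$, and $1/\mu$ is $\Lambda$-Lipschitz on $\Sigma$ for the Euclidean distance. By the definition of $\mu$,
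\begin{equation}
|Q_xz|\le\mu(x)\,|\xi'(x)z|,\qquad x\in\Sigma,\ z\in\R^{2n+2}.
\label{eq-normal}
\end{equation}
We also use the following criterion. If a continuous map $G$ on $\{w\in N_x\mid|w|\le\rho\}$ satisfies
\begin{equation}
|G(w)-\xi'(x)w|<\rho/\mu(x)\quad\text{for all }|w|\le\rho,
\label{eq-brouwer}
\end{equation}
then it has a zero with $|w|<\rho$ and none with $|w|=\rho$. This is Brouwer's theorem, applied to $w\mapsto w-(\xi'(x)|_{N_x})^{-1}G(w)$.

\subsection{Proofs of the results of Section~\ref{sec-spec}}

We prove Theorem~\ref{thm-lip}, then Theorem~\ref{thm-main}, and then the statements on random equations. Two technical lemmas are placed at the end.

\begin{proof}[Proof of Theorem~\ref{thm-lip}]
For $t\in[0,1]$, let $\alpha^{(t)}=\alpha+t\,\ddb\varphi$. Let $\cM_t$ and $\cE_t$ be the quadratic forms obtained by putting $\alpha^{(t)}$ in the first $r$ arguments, and let $\ell(t)$ be their $j$-th eigenvalue. The quadratic forms at $s$ and $t$ agree up to factors $1+O(|s-t|)$. By the min-max principle, $\ell$ is Lipschitz and bounded away from zero. It suffices to show that $|\ell'|\le2r\ell^2\osc\varphi$ at every point $t$ of differentiability.

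Let $u_s$ be an eigenfunction for $\ell(s)$ with $\cM_s(u_s)=1$. By elliptic estimates, along a sequence $s\to t$ with $s\ne t$, the functions $u_s$ converge smoothly to a normalized eigenfunction $u$ for $\ell=\ell(t)$. The associated bilinear forms satisfy
\[
\cE_s(u_s,u)=\ell(s)\cM_s(u_s,u),\qquad \cE_t(u_s,u)=\ell(t)\cM_t(u_s,u).
\]
Subtracting, dividing by $s-t$ and passing to the limit gives
\begin{equation}
\ell'(t)=\dot\cE_t(u)-\ell\,\dot\cM_t(u).
\label{eq-hf}
\end{equation}

From now on, write $\alpha$ for $\alpha^{(t)}$, and set $T=\alpha_r\wedge\dots\wedge\alpha_{q-1}$ and $\Xi=\ddb u$. The forms
\[
\mathsf a=u^2\,\alpha^r\wedge T,\qquad \mathsf b=\ell^{-1}\,\dd{u}\wedge\alpha^{r-1}\wedge T
\]
are probability measures. By Stokes' formula and~\eqref{eq-eigen},
\begin{equation}
\dot\cM_t(u)=r\int\varphi\;\ddb(u^2)\wedge\alpha^{r-1}\wedge T=2r\ell\int\varphi\,(\mathsf b-\mathsf a).
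\label{eq-dM}
\end{equation}
If $r=1$, then $\dot\cE_t=0$ and the claim follows.

Let $r\ge2$. Since $\ddb(\dd{u})=-\Xi^2$, Stokes' formula gives
\begin{equation}
\dot\cE_t(u)=-(r-1)\int\varphi\;\Xi^2\wedge\alpha^{r-2}\wedge T .
\label{eq-dE}
\end{equation}
Alexandrov's inequality for mixed discriminants of Hermitian matrices (see~\cite{Gar}) states the following. If $\Xi$ is any real $(1,1)$-form, $\alpha$ is a positive one, and $S$ is a product of $q-2$ positive ones, then, as densities at each point,
\[
(\Xi^2\wedge S)\,(\alpha^2\wedge S)\le(\Xi\wedge\alpha\wedge S)^2 .
\]
We apply it with $S=\alpha^{r-2}\wedge T$. By~\eqref{eq-eigen}, it yields $\Xi^2\wedge S\le\ell^2\mathsf a$. Moreover $\int\Xi^2\wedge S=0$, since the integrand is exact. Hence
\[
\mathsf c=\mathsf a-\ell^{-2}\,\Xi^2\wedge S
\]
is a third probability measure. Combining~\eqref{eq-hf}--\eqref{eq-dE}, we find
\[
\frac{\ell'(t)}{\ell^2}=\int\varphi\,\big[(r-1)\mathsf c+(r+1)\mathsf a-2r\,\mathsf b\big].
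\]
The bracket is the difference of two positive measures of mass $2r$. The right hand side is therefore at most $2r\osc\varphi$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Set
\begin{equation}
\eta=\frac1{40pD},\qquad \epsilon=\frac{\eta}{2\Lambda^2\mu_*^2}.
\label{eq-param}
\end{equation}
Since $kp\le n^2$, $nD\le N$ and $N\ge3$, we have $1/\epsilon=720\,kpD^5\mu_*^2\le N^{11}\mu_*^2$. Note also that $\cL\ge1/D$.

\emph{Averaging the equations.} Let $g_1,\dots,g_k$ be independent random homogeneous polynomials of degrees $D_i$. We choose for each a smooth density which depends only on $\|g_i\|$ and is supported in $\{1/2\le\|g_i\|\le1\}$. Denote by $X_g$, $\Sigma_g$ and $\nu_g$ the objects attached to $f+\epsilon g$, and by $\nabla_g$ the gradient on $\Sigma_g$. Functions on $\PP^n$ are identified with circle invariant functions on the sphere. Define
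\[
\varphi_i(x)=D_i^{-1}\,\E\log|f_i(x)+\epsilon g_i(x)|^2\quad(|x|=1),\qquad \omega_i=\omega+\ddb\varphi_i .
\]
The variable $g_i(x)$ has a smooth, compactly supported, radial density which does not depend on $x$. Hence $\varphi_i$ is a smooth function on $\PP^n$, and Jensen's formula gives
\[
D_i\varphi_i(x)=\E\log\max\{|f_i(x)|^2,\epsilon^2|g_i(x)|^2\}\le0 .
\]
The ratio $|g_i(x)|^2/\|g_i\|^2$ has the law $\mathrm{Beta}(1,N_i-1)$, where $N_i=\binom{n+D_i}{n}\le N$. The mean of its logarithm is $-\sum_{l<N_i}1/l\ge-\log(eN)$. Thus $D_i\varphi_i\ge-\log(4eN/\epsilon^2)\ge-26\log(N\mu_*)$, and
\begin{equation}
\sum_i\osc\varphi_i\le\sum_i\sup|\varphi_i|\le26\cL .
\label{eq-osc}
\end{equation}
By Lemma~\ref{lem-average} below, the forms $\omega_i$ are semipositive and the equations of $X_g$ are almost surely transversal. Put $\Omega=\omega_1\wedge\dots\wedge\omega_k$. The same lemma, the identity $\int_{X_g}\omega^m=(2\pi)^mB$ and~\eqref{eq-grad} give, for smooth $u$ on $\PP^n$,
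\begin{equation}
\begin{aligned}
\E\int u^2\,d\nu_g&=(2\pi)^{-n}\int_{\PP^n}u^2\,\omega^m\wedge\Omega,\\
\frac1{4m}\,\E\int|\nabla_gu|^2\,d\nu_g&=(2\pi)^{-n}\int_{\PP^n}\dd{u}\wedge\omega^{m-1}\wedge\Omega .
\end{aligned}
\label{eq-averaged}
\end{equation}

\emph{Inserting the equations one at a time.} For $0<t<1$, the forms $\tilde\omega_i=\omega+t\,\ddb\varphi_i$ are K\"ahler. For $i=1,\dots,k$, make the two changes
\begin{align*}
(\omega;\tilde\omega_1,\dots,\tilde\omega_{i-1},\omega,\omega,\dots,\omega)
&\ \longrightarrow\ (\tilde\omega_i;\tilde\omega_1,\dots,\tilde\omega_{i-1},\tilde\omega_i,\omega,\dots,\omega)\\
&\ \longrightarrow\ (\omega;\tilde\omega_1,\dots,\tilde\omega_{i-1},\tilde\omega_i,\omega,\dots,\omega).
\end{align*}
There are $n-1\ge k$ arguments after the semicolon, so this is possible. Theorem~\ref{thm-lip} applies to the first change with $r=2$ and to the second with $r=1$. Together they change $\theta_j$ by at most $6\osc\varphi_i$. By~\eqref{eq-osc},
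\[
\theta_j(\omega;\tilde\omega_1,\dots,\tilde\omega_k,\omega,\dots,\omega)\le\bar\theta:=\frac{4n}{\lambda_j(\PP^n)}+156\cL .
\]
Let $\mathcal U$ be a space of smooth functions on $\PP^n$ of dimension $j+1$. By the min-max principle, it contains a nonzero $u$ with $\cM(u)\le\bar\theta\,\cE(u)$ for these forms. Let $t\to1$, using the compactness of a unit sphere of $\mathcal U$. By~\eqref{eq-averaged}, some nonzero $u\in\mathcal U$ satisfies
\begin{equation}
\E\int u^2\,d\nu_g\le\frac{\bar\theta}{4m}\,\E\int|\nabla_gu|^2\,d\nu_g .
\label{eq-relaxed}
\end{equation}

\emph{Return to $X$.} Let $\Pi$ be the nearest point projection onto $\Sigma$. It commutes with the circle action. By Lemma~\ref{lem-tube} below, it is smooth on a neighborhood of a fixed closed tube which almost surely contains $\Sigma_g$. Let $\zeta$ be a smooth circle invariant function supported in this neighborhood and equal to one on the tube. Take for $\mathcal U$ the space of functions $u=\zeta\cdot(v\circ\Pi)$, where $v$ ranges over the span of the first $j+1$ eigenfunctions of $X$. Lemma~\ref{lem-tube} gives
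\[
\int u^2\,d\nu_g\ge e^{-8p\eta}\int v^2\,d\nu,\qquad
\int|\nabla_gu|^2\,d\nu_g\le e^{8\eta+8p\eta}\,\lambda_j(X)\int v^2\,d\nu .
\]
Inserting these bounds in~\eqref{eq-relaxed}, and using $4n/\lambda_j(\PP^n)<1$, we obtain
\[
\frac{4m}{\lambda_j(X)}\le e^{20p\eta}\,\bar\theta\le\Big(1+\frac1D\Big)\bar\theta\le\frac{4n}{\lambda_j(\PP^n)}+313\cL .
\]
This proves the first item.

For the second item, write $u=u_0+u_1$, where $u_0$ is the average of $u$ over the circle action. The action is isometric, so the decomposition is orthogonal both in $L^2(\nu)$ and for the Dirichlet form. We have $\Var_\nu(u_0)\le\lambda_1(X)^{-1}\int|\nabla u_0|^2d\nu$. Wirtinger's inequality on each circle gives $\int u_1^2\,d\nu\le\int|\nabla u_1|^2d\nu$. Finally $\max\{1,1/\lambda_1(X)\}\le C_\Sigma$ by~\eqref{eq-main}.

In the third item, the lower bound on $\lambda_j(X)$ follows from~\eqref{eq-main}. For the upper bound, let $u$ lie in the span of the first $j+1$ eigenfunctions of $\PP^n$ and have mean square one. All implied constants depend only on $n$ and $j$. We have
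\[
\Omega-\omega^k=\sum_{i=1}^k\ddb\varphi_i\wedge\omega_1\wedge\dots\wedge\omega_{i-1}\wedge\omega^{k-i}.
\]
Each $\ddb\varphi_i$ is multiplied by a closed positive form, whose mass is fixed by its cohomology class. Integrating by parts and using~\eqref{eq-osc}, we see that replacing $\Omega$ by $\omega^k$ in~\eqref{eq-averaged} costs $O(\cL)$. By Lemma~\ref{lem-tube}, replacing $\Sigma_g$ by $\Sigma$ on the left hand sides costs $O(\eta)=O(\cL)$. Hence
\[
\int u^2\,d\nu=1+O(\cL),\qquad \frac1m\int_\Sigma|\nabla u|^2\,d\nu\le\frac{\lambda_j(\PP^n)}n+O(\cL).
\]
For small $\cL$, restriction to $X$ is thus injective on this span, and the min-max principle gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-cond}]
Let $\mu$ attain its maximum at $x$, and put $r=1/(\Lambda\mu_*)\le1/3$. Since $1/\mu$ is $\Lambda$-Lipschitz, $\mu\ge\mu_*/2$ on the part of $X$ which lies in the ball of $\PP^n$ of center $x$ and radius $r$. By Lelong's monotonicity formula~\cite[Chapter~III]{Dem}, this part has volume at least $\sin^{2m}(r)\vol(\PP^m)$. Its normalized volume is therefore at least $(r/2)^{2m}/B$, and
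\[
\kappa^p\ge(\mu_*/2)^{2m+1}(2\Lambda\mu_*)^{-2m}/B .
\]
Thus $\mu_*\le2B(4\Lambda)^{2m}\kappa^p$. The first item follows, since $2B\le(4\Lambda)^k$ and $\kappa\ge1$.

In the second item, almost sure transversality is Bertini's theorem. For a unit vector $x$, let $W$ be the $k\times n$ matrix of $F'(x)$ in a unitary basis of the Hermitian complement of $x$. By unitary invariance, $W$ is independent of $F(x)$. Its entries are independent complex Gaussians, not necessarily centered, with variance $\sigma^2D_i$ in row $i$. Let $\psi(x)$ be the density of $F(x)$ at zero. The Kac--Rice formula~\cite[Chapter~6]{AW} states that, for $s\in(0,\infty]$,
\[
\E\vol\{x\in\Sigma\mid s_{\min}(F'(x))<s\}=\int_{|x|=1}\psi(x)\,\E\big[\det(WW^*)\mathbf 1_{s_{\min}(W)<s}\big]\,dx .
\]
Let $\delta_i$ be the distance from row $i$ of $W$ to the span of the other rows. If $s_{\min}(W)<s$, then $\delta_i<s\sqrt k$ for some $i$. Given the other rows, $\det(WW^*)$ is proportional to $\delta_i^2$, and $\delta_i$ is the norm of a Gaussian vector in $\C^{m+1}$ with density at most $(\pi\sigma^2)^{-m-1}$. The variables $\delta_i^2$ and $\mathbf 1_{\delta_i<s\sqrt k}$ are negatively correlated. Therefore
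\[
\E\big[\det(WW^*)\mathbf 1_{s_{\min}(W)<s}\big]\le k\,(s\sqrt k/\sigma)^{2m+2}\,\E\det(WW^*).
\]
The volume of $\Sigma$ is deterministic, so comparison with $s=\infty$ gives $\E\,\nu(s_{\min}(F')<s)\le(ks/\sigma)^{p+1}$. Integrating this tail bound,
\[
\E\int s_{\min}(F')^{-p}\,d\nu\le(p+1)(k/\sigma)^p\le(2k/\sigma)^p .
\]
We also have $\E\|F_i\|^2\le2N$. By Markov's inequality, with probability at least $1-\gamma$,
\[
\|1/s_{\min}(F')\|_{L^p(\nu)}\le(2/\gamma)^{1/3}\,2k/\sigma\qquad\text{and}\qquad\max_i\|F_i\|\le2\sqrt{kN/\gamma}.
\]
Since $\mu\le1+\max_i\|F_i\|/s_{\min}(F')$ and $k\le N$, this gives $\kappa\le7N^2/(\sigma\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-random}]
We have $\Lambda\le3N^2$. On the event of Proposition~\ref{prop-cond}, it follows that $4\Lambda\kappa\le84N^4/(\sigma\gamma)\le(N/(\sigma\gamma))^9$, and so $\log(N\mu_*)\le19n\log(N/(\sigma\gamma))$. The first item now follows from~\eqref{eq-main}. For the second, take $\sigma=1$ and $\gamma=D^{-2}$. Since $N\le(D+1)^n$, we get $\cL=O(D^{-1}\log D)$, and the third item of Theorem~\ref{thm-main} applies.
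\end{proof}

It remains to establish the two lemmas used for Theorem~\ref{thm-main}. The first is a version of the standard formula for expected zero currents~\cite{SZ}.

\begin{lemma}
\label{lem-average}
Let $Y\subset\PP^n$ be a compact complex submanifold of dimension $q$. Let $F_1,\dots,F_l$, with $l\le q$, be independent random homogeneous polynomials of degrees $D_i$ whose laws have densities. Assume that $\E\big|\log|F_i(x)|\big|$ is bounded on the unit sphere, and that $\varphi_i=D_i^{-1}\E\log|F_i|^2$ is smooth there. Then $\omega_i=\omega+\ddb\varphi_i$ is semipositive, and the equations $F_i=0$ are almost surely transversal on $Y$. For every smooth form $\Theta$ of bidegree $(q-l,q-l)$,
\[
\E\int_{Y\cap\{F=0\}}\Theta=\frac{D_1\cdots D_l}{(2\pi)^l}\int_Y\omega_1\wedge\dots\wedge\omega_l\wedge\Theta .
\]
\end{lemma}

\begin{proof}
Transversality is Bertini's theorem. For $l=1$, the Poincar\'e--Lelong formula~\cite[Chapter~III]{Dem} reads
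\[
2\pi\int_{Y\cap\{F_1=0\}}\Theta=D_1\int_Y\omega\wedge\Theta+\int_Y\log\frac{|F_1(x)|^2}{|x|^{2D_1}}\;\ddb\Theta .
\]
Take expectations and integrate by parts. The case $Y=\PP^n$ shows that $\omega_1$ is an average of positive currents, hence semipositive. For general $l$, condition on $F_1,\dots,F_{l-1}$ and apply the case $l=1$ on their zero set in $Y$. Then use the induction hypothesis with the form $\omega_l\wedge\Theta$.
\end{proof}

\begin{lemma}
\label{lem-tube}
Suppose that Assumption~\ref{ass-f} holds, and let $\eta,\epsilon$ be given by~\eqref{eq-param}. The projection $\Pi$ is smooth at distance less than $1/(\Lambda\mu_*)$ from $\Sigma$. If $\|g_i\|\le1$ for all $i$ and the equations $f+\epsilon g=0$ are transversal, then:
\begin{enumerate}
\item every $y\in\Sigma_g$ is within distance $\rho=\eta/(\Lambda\mu_*)$ of $\Sigma$, and the orthogonal projector onto $T_y\Sigma_g$ differs from $P_{\Pi(y)}$ by at most $2\eta$;
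\item the differential of $\Pi|_{\Sigma_g}$ has singular values in $[e^{-4\eta},e^{4\eta}]$, and the image of $\nu_g$ under $\Pi$ has density in $[e^{-8p\eta},e^{8p\eta}]$ with respect to $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq-normal} and Taylor's formula, $|Q_x(y-x)|\le\frac12\Lambda\mu_*|y-x|^2$ for all $x,y\in\Sigma$. This is Federer's criterion~\cite[Theorem~4.18]{Fed} for the reach of $\Sigma$ to be at least $1/(\Lambda\mu_*)$. Within this distance, $\Pi$ is smooth. For $w\in N_x$, its differential at $x+w$ is $(I-A_w)^{-1}P_x$, where the shape operator $A_w$ has norm at most $\Lambda\mu_*|w|$.

Let $\xi_g$ be the real constraint function of $f+\epsilon g$. On $\mathcal B$, both $\xi_g-\xi$ and its derivative are bounded by $\Lambda\epsilon=\rho/(2\mu_*)$. For $w\in N_x$ with $|w|\le\rho$, we get
\[
|\xi_g(x+w)-\xi'(x)w|\le\tfrac12\Lambda\rho^2+\Lambda\epsilon=\frac{(1+\eta)\rho}{2\mu_*}<\frac{\rho}{\mu_*}.
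\]
By~\eqref{eq-brouwer}, $\Sigma_g$ meets the open tube of radius $\rho$ and avoids its boundary. Now $X_g$ is a complete intersection of positive dimension, so $X_g$ and $\Sigma_g$ are connected. Hence $\Sigma_g$ lies in the tube.

Let $y\in\Sigma_g$, let $x=\Pi(y)$, and let $z$ be a unit vector in $T_y\Sigma_g=\ker\xi_g'(y)$. By~\eqref{eq-normal},
\[
|Q_xz|\le\mu_*(\Lambda\rho+\Lambda\epsilon)\le2\eta .
\]
The two tangent spaces have the same dimension, so the first item follows. The singular values of the differential lie in $[\frac{1-2\eta}{1+\eta},\frac1{1-\eta}]\subset[e^{-4\eta},e^{4\eta}]$. Thus $\Pi:\Sigma_g\to\Sigma$ is a covering of a connected manifold, with Jacobian in $[e^{-4p\eta},e^{4p\eta}]$. Its number of sheets is constant and cancels when the measures are normalized. This gives the bound on the density.
\end{proof}

\subsection{Proofs of the results of Section~\ref{sec-mcmc}}

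We compare the Dirichlet form of the chain with that of $\Sigma$ by a smoothing argument, as is usual for discretizations of the Laplacian~\cite{BIK}. Put
\[
r=4h\sqrt p,\qquad \phi_h(z)=(2\pi h^2)^{-p/2}e^{-|z|^2/(2h^2)},
\]
and define the kernels
\[
\Gamma(x,y)=\phi_h(x-y)\,\mathbf 1_{|x-y|\le r},\qquad \Gamma_0(x,y)=\Gamma(x,y)\,(1-|x-y|/r).
\]
Let $J(x,y)\in[0,1]$ be the absolute value of the determinant of $P_x:T_y\to T_x$. It is symmetric in $x$ and $y$. In this subsection, $dx$ and $dy$ stand for the volume measure of $\Sigma$.

\begin{proof}[Proof of Theorem~\ref{thm-mcmc}]
The map $y\mapsto P_x(y-x)$ is a bijection from the range of $\Psi_x$ to its domain. By the area formula, the proposal has density $J(x,y)\phi_h(P_x(y-x))$ on this range. Let $\varrho=d\nu_V/d\nu$, and let $\mathcal D$ be the symmetric set of pairs in which each point belongs to the range of the solver at the other. As in~\cite{ZHG,LSZ}, the stationary flow of accepted moves is
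\[
\frac{\mathbf 1_{\mathcal D}(x,y)\,J(x,y)}{2\vol(\Sigma)}\,\min\big\{\varrho(x)\phi_h(P_x(y-x)),\ \varrho(y)\phi_h(P_y(x-y))\big\}\,dx\,dy .
\]
It is symmetric, so the transition operator $\mathsf P$ is reversible.

For a bounded measurable $u$, define
\[
I(x)=\int\Gamma(x,y)\,(u(y)-u(x))^2\,dy,\qquad \mathcal I=\int_{\{\mu\le2K\}}I\,d\nu .
\]
Projections decrease lengths. The second item of Lemma~\ref{lem-local} below therefore shows that the Dirichlet form of the chain satisfies
\begin{equation}
\cE_{\mathsf P}(u):=\langle u,u-\mathsf Pu\rangle_{L^2(\nu_V)}\ge\tfrac18(\inf\varrho)\,\mathcal I .
\label{eq-dirichlet}
\end{equation}

On $\{\mu\le2K\}$, set $Z(x)=\int\Gamma_0(x,y)\,dy$ and $\bar u(x)=Z(x)^{-1}\int\Gamma_0(x,y)u(y)\,dy$. By Lemma~\ref{lem-local}, $Z\ge1/5$ and $\int\Gamma(x,y)\,dy\le2$ on this set. Jensen's inequality gives $(\bar u-u)^2\le5I$. Moreover,
\[
\bar u(x')-\bar u(x)=\frac1{Z(x')}\int\big(\Gamma_0(x',y)-\Gamma_0(x,y)\big)\big(u(y)-\bar u(x)\big)\,dy .
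\]
The function $\Gamma_0(\cdot,y)$ is Lipschitz, and its slope at $x$ is at most $(r/h^2+1/r)\Gamma(x,y)\le5\sqrt p\,\Gamma(x,y)/h$. By the Cauchy--Schwarz inequality, almost everywhere on $\{\mu<2K\}$,
\[
|\nabla\bar u|\le\frac{25\sqrt p}{h}\big(\sqrt{2I}+2\sqrt{5I}\big)\le\frac{150\sqrt{pI}}h .
\]

Let $\zeta=\min\{1,(2K/\mu-1)_+\}$. This function is $2K\Lambda$-Lipschitz, equals one on $\{\mu\le K\}$ and vanishes on $\{\mu\ge2K\}$. The function $\tilde u=\zeta\bar u$, extended by zero, is Lipschitz on $\Sigma$. With $b=\|u\|_\infty^2\,\nu(\mu>K)$, it satisfies
\[
\int(u-\tilde u)^2\,d\nu\le5\mathcal I+4b,\qquad
\int|\nabla\tilde u|^2\,d\nu\le2\cdot150^2\,\frac{p}{h^2}\,\mathcal I+8K^2\Lambda^2b .
\]
Apply the second item of Theorem~\ref{thm-main} to $\tilde u$. Since $\Var_{\nu_V}(u)\le(\sup\varrho)\Var_\nu(u)$ and $\sup\varrho\le H\inf\varrho\le H$, we deduce from~\eqref{eq-dirichlet} that
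\begin{equation}
\Var_{\nu_V}(u)\le c_0HC_\Sigma\Big(\frac p{h^2}\,\cE_{\mathsf P}(u)+\Lambda^2K^2\,\nu(\mu>K)\,\|u\|_\infty^2\Big).
\label{eq-weak}
\end{equation}
For $K=\mu_*$, this is the bound on the spectral gap.

Let $u_t$ be the density of the law of $x^{(t)}$ with respect to $\nu_V$. Then $u_t=\mathsf P^tu_0$, so that $0\le u_t\le M$, and $\Var_{\nu_V}(u_0)\le M$. The chain is lazy, hence $\mathsf P^2\le\mathsf P$ as operators and
\[
\Var_{\nu_V}(u_{t+1})\le\Var_{\nu_V}(u_t)-\cE_{\mathsf P}(u_t).
\]
Inserting~\eqref{eq-weak} and iterating gives~\eqref{eq-chi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-mcmc}]
Apply the third item of Lemma~\ref{lem-local} with $K=\mu(x_0)$ and $h=h_0$. By Markov's inequality, each attempt at initialization succeeds with probability at least $3/4$. The output has density at most $\frac43(2\pi h_0^2)^{-p/2}$ with respect to the volume. Since $\vol(\Sigma)=2\pi^{m+1}B/m!$, we can take $M=2HBh_0^{-p}$ in~\eqref{eq-chi}.

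We choose $h=1/(64p\Lambda K)$. For the first item, take $K=\mu_*$ and recall that $\log N\le D\log(n+1)$. For the second item, $\nu(\mu>K)\le(\kappa/K)^p$. The last term of~\eqref{eq-chi} is therefore at most $\delta^2$ for
\[
K=\big(c_0HC_\Sigma\Lambda^2M^2\kappa^p/\delta^2\big)^{1/(p-2)} .
\]
Since $p-2\ge m$ and $p\le3(p-2)$, we have $M^{2/(p-2)}\le4H^2B^{2/m}h_0^{-6}$ and $\kappa^{p/(p-2)}\le\kappa^3$. By Proposition~\ref{prop-cond}, $C_\Sigma$ is polynomial in $n$, $D$ and $\log\kappa$. Hence $K$ and $\log M$ are polynomial in the listed parameters. In both cases, the first term of~\eqref{eq-chi} is at most $\delta^2$ once $t\ge c_0\,pHC_\Sigma h^{-2}\log(M/\delta^2)$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le\delta$.
\end{proof}

The following lemma collects the local estimates used above.

\begin{lemma}
\label{lem-local}
Suppose that Assumption~\ref{ass-f} holds.
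\begin{enumerate}
\item If $y$ is as in Assumption~\ref{ass-solver}, then Newton's method for $\xi$ on $x+v+N_x$, started at $x+v$, converges quadratically to $y$. In particular, there is at most one such $y$.
\end{enumerate}
Suppose also that Assumption~\ref{ass-solver} holds, that $K\ge1$, $h\le1/(64p\Lambda K)$ and $\mu(x)\le2K$.
\begin{enumerate}
\setcounter{enumi}{1}
\item If $y\in\Sigma$ and $|y-x|\le r$, then $\Psi_x(P_x(y-x))=y$, $\Psi_y(P_y(x-y))=x$ and $J(x,y)\ge1/2$.
\item The solver succeeds at $(x,v)$ whenever $|v|\le r/2$.
\item We have $\int\Gamma(x,y)\,dy\le2$ and $\int\Gamma_0(x,y)\,dy\ge1/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho=1/(4\Lambda\mu(x))$. The starting point is within distance $\rho$ of $y$. If an iterate $z$ has this property, then $|z-x|\le2\rho$, so the inverse of $\xi'(z)|_{N_x}$ has norm at most $2\mu(x)$. The next error is at most $\Lambda\mu(x)|z-y|^2\le|z-y|/4$. This proves the first item.

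For the second item, note that $\Lambda Kr\le1/(16\sqrt p)$. Since $1/\mu$ is $\Lambda$-Lipschitz, $\mu(y)\le4K$, and Assumption~\ref{ass-solver} applies in both directions. For a unit vector $z\in T_y$, inequality~\eqref{eq-normal} gives $|Q_xz|\le2K\Lambda r\le1/(8\sqrt p)$. Hence $J(x,y)\ge(1-1/(64p))^{p/2}\ge1/2$.

Let $|v|\le r/2$. For $w\in N_x$ with $|w|\le h$,
\[
|\xi(x+v+w)-\xi'(x)w|\le\tfrac12\Lambda(4p+1)h^2<h/(2K).
\]
By~\eqref{eq-brouwer}, there is a point $y=x+v+w\in\Sigma$ with $|y-x|^2\le|v|^2+h^2\le(0.53\,r)^2$. This proves the third item.

Finally, $y\mapsto P_x(y-x)$ is injective on $\{y\in\Sigma\mid|y-x|\le r\}$, with Jacobian in $[1/2,1]$. This change of variables gives $\int\Gamma(x,y)\,dy\le2$. Together with the preceding paragraph, it also gives
\[
\int\Gamma_0(x,y)\,dy\ge0.47\,e^{-1/2}\int_{|v|\le r/2}\phi_h(v)\,dv\ge0.47\,e^{-1/2}\cdot\frac34\ge\frac15 .\qedhere
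\]
\end{proof}

\subsection{Proof of the result of Section~\ref{sec-real}}

\begin{proof}[Proof of Corollary~\ref{cor-real}]
Let $s>0$ and $|x|=1$. The variable $(a+\ii sb)^Tx$ is a nondegenerate Gaussian vector in the plane, with covariance depending smoothly on $x$. Hence $\varphi^s$ is smooth. Jensen's inequality gives $\varphi^s\le\log2$. After multiplying $x$ by $\ii$ if necessary, $|\operatorname{Re}x|^2\ge1/2$, so the real part of $(a+\ii sb)^Tx$ has variance at least $1/2$. A standard real Gaussian $G$ satisfies $\E\log G^2>-1.3$. Therefore $\varphi^s\ge-\log2-1.3$, and $\osc\varphi^s\le3$.

By Lemma~\ref{lem-average}, $\omega^s$ is proportional to the average of the hyperplanes, and its normalized volume on $X$ is $\nu^s$. The law of $a+\ii sb$ dominates a positive multiple of a unitarily invariant Gaussian law. Thus $\omega^s\ge c_s\,\omega$ for some $c_s>0$, and $\omega^s$ is K\"ahler. The eigenvalue bound follows from~\eqref{eq-lip} on $X$ and from $1/\lambda_1(X)\le C_\Sigma$.

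The tuples of hyperplanes which are not transversal to $X$ lie in a proper algebraic set, whose real points have Lebesgue measure zero. For $s=0$, the $B$ intersection points are thus almost surely simple, and they depend continuously on $s$ near zero. This gives the weak convergence. Finally, by Crofton's formula, the expected number of intersection points of $m$ random real hyperplanes with a Borel set $A\subset X_\R$ is $\vol(A)/\vol(\R\PP^m)$. Dividing by $B$ gives $\nu^0(A)$.
\end{proof}

\end{document}
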